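# Graph-Relational Federated Learning: A Short Proof of the Robustness Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Lin, Lan, He, and Li on the graph hypernetwork *Panacea* gives the expected risk of its linear version when attacked clients send no gradient. Their proof invokes the implicit bias of stochastic gradient descent, solves for the trained embeddings with a pseudoinverse, and evaluates a trace. We give a self-contained proof that never solves for the embeddings. It consists of three equalities and one variance computation, and it works for every aggregation matrix and every correlation among the true embeddings. The original computation treats these embeddings as uncorrelated, which is not among its stated assumptions, and a four-client example shows that the formula can otherwise fail. Our argument proves the published formula in every case of the model in which it is true, and gives the correct value in the others.**

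***Index Terms*—Personalized federated learning, graph hypernetworks, robustness, expected risk.**

## I. Introduction

Federated learning trains models on data that stay with the clients [1]. When clients differ, each needs its own model. The method pFedHN [2] produces these models by applying a shared hypernetwork to one embedding per client. Panacea, due to Lin et al. [3], first averages the embeddings along a client relation graph. This raises a natural question: *How much of an attacked client's model can be recovered from the other clients?*

Lin et al. answer it in a linear model with $n$ clients, model dimension $d$, embedding dimension $k$, and aggregation matrix $G$. When clients $1,\dots,m$ are attacked, their main theorem [3, Thm. III.3] states that

$$
\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{gnn}})]=\frac{2dk}{n}\,r(G,m),\qquad
r(G,m):=\big\|\big(I-G_{(m+1):n}G_{(m+1):n}^{\dagger}\big)G_{1:m}\big\|_F^2 . \tag{1}
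$$

Here subscripts select columns and $\dagger$ is the Moore–Penrose inverse.

We make three contributions. First, we give a simpler proof of (1), which uses no description of the set of minimizers, no implicit-bias theorem, and no formula for the trained embeddings. Second, we obtain the accompanying results of [3] in a few lines: the risk of pFedHN is a special case, and the bounds on $r(G,m)$ follow from one chain of inequalities. Third, we determine exactly when (1) holds. The proof in [3] computes as though different clients had uncorrelated true embeddings, although only their marginal laws are specified. Without a condition of this kind, (1) is false. We therefore allow arbitrary correlations, which does not lengthen the proof.

## II. Related Work

*Federated learning with hypernetworks:* Shamsian et al. [2] introduced pFedHN and related its linear version to principal component analysis. The attack model, formula (1), and the statements of Corollary III.2 and Lemma III.3 below are due to Lin et al. [3]. That paper is the closest to ours, and we know of no other proof of (1). Nguyen et al. [4] replace graph aggregation by sheaf diffusion and compare with Panacea experimentally.

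*Gradient descent on underdetermined least squares:* It is well known that gradient steps stay in the span of the data, so that the orthogonal component of the initialization never changes. See Gunasekar et al. [5, Sec. 2.1] and DeVore et al. [6, Sec. 11]. In [5] this fact yields the implicit-bias theorem on which [3] relies: the limit is the minimizer nearest to the initialization. Shachaf et al. [7] compute the exact risk of linear regression started from a nonzero point. Kuzborskij et al. [8] bound the risk by splitting the error along the data span and its complement.

The invariance and the orthogonal splitting are thus borrowed ideas, and our variance step is a shortened form of the calculation in [3]. The simplification comes from applying the invariance directly to each client's error. We use none of the cited results as a black box.

## III. Proposed Proof

### A. Problem Formulation and Notations

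*Notations:* Client $i$ has a true parameter $\theta_i^*\in\mathbb{R}^d$, and $\Theta^*=[\theta_1^*,\dots,\theta_n^*]$. The risk of $\Theta=[\theta_1,\dots,\theta_n]$ is

$$
\mathcal{R}(\Theta)=\frac1n\sum_{i=1}^n\|\theta_i^*-\theta_i\|^2 .
$$

Panacea outputs $\Theta=WVG$, where $W\in\mathbb{R}^{d\times k}$, $V\in\mathbb{R}^{k\times n}$, and $G=[g_1,\dots,g_n]\in\mathbb{R}^{n\times n}$ is fixed. The choice $G=I$ is pFedHN.

*Mean aggregation* is the choice $G=\tilde G^L$, where column $i$ of $\tilde G$ is the uniform probability vector on client $i$ and its neighbors in an undirected graph. We normalize columns as in [3, Property III.2]. Theorem III.1 holds for every real $G$, so it does not depend on this convention.

Clients $1,\dots,m$ are attacked, and $\alpha=m/n$. Put

$$
S=\operatorname{span}(g_{m+1},\dots,g_n),\qquad z_i=\text{the orthogonal projection of } g_i \text{ onto } S^\perp .
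$$

Thus $z_i=0$ for $i>m$. The matrix in parentheses in (1) is the projector onto $S^\perp$, so $r(G,m)=\sum_{i\le m}\|z_i\|^2$.

*Assumptions:* The following setting contains the one used in the proof of [3, Thm. III.3].

- **(A1) Ground truth.** $\Theta^*=W^*V^*G$. This follows from the relations $\Theta^*=W^*V^*$ and $V^*G=V^*$ (*consistency*) used in [3].
- **(A2) Randomness.** The matrices $W^*$, $V^*$, and the initialization $V_0$ are independent. The entries of $W^*$ and $V_0$ are i.i.d. $\mathcal N(0,1)$, and those of $V^*$ have finite second moments.
- **(A3) Training.** With $W=W^*$ fixed, (stochastic) gradient descent on $V$ starts at $V_0$ and uses only the clients $j>m$. It converges to a minimizer $\hat V$ of $\sum_{j>m}\|\theta_j^*-W^*Vg_j\|^2$.

The output is $\hat\Theta_{\mathtt{gnn}}=W^*\hat VG$, with columns $\hat\theta_i$. When $G=I$ we call it $\hat\Theta_{\mathtt{mlp}}$. Finally, let

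$$
\Sigma=\tfrac1k\,\mathbb{E}[V^{*\top}V^*].
$$

If each entry of $V^*$ is $\mathcal N(0,1)$ (*Gaussianity* in [3]), then $\Sigma_{ii}=1$. If different clients are also uncorrelated, then $\Sigma=I$.

*Remark:* Convergence in (A3) is also assumed in [3], and it is easy to arrange. The loss is a quadratic form in $V-V^*$ with a positive semidefinite Hessian $H$. Full gradient steps of size $\eta$ give $V_t-V^*=(I-\eta H)^t(V_0-V^*)$, which converges to a point of $\ker H$ whenever $0<\eta\|H\|_{\rm op}\le1$.

### B. Theoretical Analysis

*Robustness:* Training removes the error on $S$ and leaves it untouched on $S^\perp$. This determines the risk.

**Theorem III.1:** Under (A1)–(A3), for every real matrix $G$,

$$
\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{gnn}})]=\frac{dk}{n}\sum_{i\le m}\big(z_i^\top\Sigma z_i+\|z_i\|^2\big). \tag{2}
$$

In particular, (1) holds when $\Sigma=I$.

*Proof of Theorem III.1:* For every client $i$,

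$$
\theta_i^*-\hat\theta_i=W^*(V^*-\hat V)\,g_i=W^*(V^*-\hat V)\,z_i=W^*(V^*-V_0)\,z_i . \tag{3}
$$

The first equality is (A1). For the second, $V^*$ fits the unattacked clients exactly, so the minimizer $\hat V$ does too. Hence $W^*(V^*-\hat V)$ vanishes on $S$, which contains $g_i-z_i$. For the third, the loss of a client $j>m$ depends on $V$ only through $Vg_j$, so each of its gradients has the form $ag_j^\top$. Since $g_j^\top z_i=0$, no step changes $Vz_i$.

By (A2), multiplication by $W^*$ scales the expected squared length by $d$, and $V_0z_i$ is centered and independent of $V^*z_i$. Therefore

$$
\mathbb{E}\|\theta_i^*-\hat\theta_i\|^2=d\big(\mathbb{E}\|V^*z_i\|^2+\mathbb{E}\|V_0z_i\|^2\big)=dk\big(z_i^\top\Sigma z_i+\|z_i\|^2\big).
$$

Averaging over $i$ gives (2). □

**Corollary III.2** ([3, Thm. III.2])**:** If $\Theta^*=W^*V^*$ and Gaussianity holds, then $\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{mlp}})]=2dk\alpha$.

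*Proof of Corollary III.2:* Take $G=I$. For $i\le m$, $z_i$ is the standard basis vector $e_i$, so each summand in (2) equals $2$. □

**Lemma III.3** ([3, Lemma III.4])**:** For mean aggregation, $0\le r(G,m)\le m$. The value is $0$ exactly when $g_i\in S$ for all $i\le m$. It is $m$ exactly when $g_i=e_i$ and $g_i\perp S$ for all $i\le m$.

*Proof of Lemma III.3:* The lower bound and its equality case hold because $z_i=0$ exactly when $g_i\in S$. Every power of $\tilde G$ has a positive diagonal and has probability vectors as columns. Hence

$$
\|z_i\|_2\le\|g_i\|_2\le\|g_i\|_1=1 .
$$

The first inequality is tight exactly when $g_i\perp S$. The second is tight exactly when $g_i$ has one nonzero entry, that is, when $g_i=e_i$. □

We add three remarks.

❶ *Strength.* By (2), formula (1) holds if and only if

$$
\sum_{i\le m}\mathbb{E}\|V^*z_i\|^2=k\sum_{i\le m}\|z_i\|^2 . \tag{4}
$$

This is precisely the identity used in the next-to-last equality of [3, Eq. (10)]. Theorem III.1 therefore contains every true instance of the published formula in this model.

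❷ *Steps removed.* The proof in [3] splits the risk into two parts and describes the minimizers of one part. It then selects a minimizer by an implicit-regularization principle that it does not prove, expresses that minimizer by a pseudoinverse, and substitutes it into the other part. The chain (3) replaces all of these steps. It needs no uniqueness of the minimizer, no rank condition on $W^*$ or $G$, and no relation among $d$, $k$, $m$, and $n$.

❸ *Comparison with pFedHN.* Suppose that $\Sigma=I$ and $G$ is mean aggregation. To run pFedHN on the same ground truth, apply Theorem III.1 with aggregation matrix $I$ and true embeddings $V^*G$. Its risk is $\frac{dk}{n}\sum_{i\le m}(\|g_i\|^2+1)$. This is at least the value (1), since $\|z_i\|\le\|g_i\|\le1$.

## IV. Case Studies

The proof above is complete. This section shows that the qualification concerning $\Sigma$ is needed by any proof of (1).

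### A. Settings

We use mean aggregation and impose $\Theta^*=W^*V^*$, Gaussianity, and exact consistency, as in the proof in [3]. Both examples take $L=1$, $k=1$, $d>n$, and $V^*=v\mathbf 1^\top$ with $v\sim\mathcal N(0,1)$. These choices meet all the stated assumptions of [3], including $d>n>k$ and $n-m\ge k$. Here $\Sigma=\mathbf 1\mathbf 1^\top$, so (2) becomes

$$
\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{gnn}})]=\frac dn\sum_{i\le m}\big((\mathbf 1^\top z_i)^2+\|z_i\|^2\big). \tag{5}
$$

### B. Results and Discussion

*Formula (1) can fail:* Take the cycle on clients $1,2,3,4$ and $m=1$. The vector $w=(1,1,-2,1)^\top$ satisfies $G^\top w=e_1$. Its cyclic shifts show that $G$ is invertible, so $S^\perp=\operatorname{span}(w)$. Since $\|w\|^2=7$, we have $z_1=w/7$. By (5), the risk is

$$
\frac d4\Big(\frac1{49}+\frac17\Big)=\frac{2d}{49},
$$

whereas (1) gives $d/14$.

Adding $\Sigma=I$ to exact consistency would leave only the case $G=I$, because then $0=\mathbb{E}\|V^*(G-I)\|_F^2=k\|G-I\|_F^2$. The weaker assumption (A1) avoids this. With i.i.d. $\mathcal N(0,1)$ entries in $V^*$, it makes (1) true and nonvacuous for every graph.

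*The comparison with pFedHN can fail:* Fix an integer $s\ge2$ and form the following tree. Client 1 is a leaf attached to client 2. Client 2 has $s^2$ further neighbors, called hubs, and each hub has $s+1$ leaves of its own. Let $m=2$.

A vector $x$ lies in $S^\perp$ exactly when it sums to zero over the closed neighborhood of every hub and of every leaf of a hub. For a hub $h$, this says that its leaves have value $-x_h$ and that $x_2=sx_h$. Thus $S^\perp$ has the orthogonal basis $e_1,w$, where $w$ equals $0$ at client 1, $s$ at client 2, $1$ at the hubs, and $-1$ at their leaves.

We have $\|w\|^2=s^2(s+3)$, $\mathbf 1^\top w=s-s^3$, and $g_1=(e_1+e_2)/2$. Hence

$$
z_1=\frac{e_1}{2}+\frac{w}{2s(s+3)},\qquad
\mathbf 1^\top z_1=\frac12-\frac{s^2-1}{2(s+3)} .
$$

By Corollary III.2, pFedHN has risk $4d/n$. By (5), the ratio of Panacea's risk to this value is at least $(\mathbf 1^\top z_1)^2/4$. This bound equals $(13/11)^2>1$ at $s=8$ and tends to infinity with $s$.

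*The comparison holds on regular graphs:* The unequal degrees in the last example are essential.

**Theorem IV.1:** Assume (A2), (A3), $\Theta^*=W^*V^*$, Gaussianity, and $V^*G=V^*$. For mean aggregation on a regular graph, with any $k$ and $L$,

$$
\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{gnn}})]\le\frac{dk}{n}\big(m+r(G,m)\big)\le 2dk\alpha=\mathbb{E}[\mathcal{R}(\hat\Theta_{\mathtt{mlp}})].
$$

*Proof of Theorem IV.1:* Let $Z=[z_1,\dots,z_m]$. The matrix $G$ is symmetric and stochastic, so $\|Z\|_{\rm op}\le\|G\|_{\rm op}\le1$. Row $j$ of $G^\top Z$ is $g_j^\top Z=z_j^\top Z$, which vanishes for $j>m$. Consistency and symmetry give

$$
V^*Z=V^*G^\top Z=V^*_{1:m}Z^\top Z .
$$

Hence $k\sum_{i\le m}z_i^\top\Sigma z_i=\mathbb{E}\|V^*Z\|_F^2\le\mathbb{E}\|V^*_{1:m}\|_F^2=km$. Now apply (2), Lemma III.3, and Corollary III.2. □

*Limitations:* Like the theorem in [3], our results concern a linear model with the hypernetwork fixed at $W^*$ and attackers that send no gradient. They do not cover crafted updates, and they do not bear on the experiments in [3]. That paper introduces consistency informally as $V^*G\simeq V^*$ and then uses it as an equality. We likewise treat only the exact relation (A1).

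## V. Concluding Remarks

The robustness formula for Panacea follows from the identity $\theta_i^*-\hat\theta_i=W^*(V^*-V_0)z_i$, which can be read off without computing the trained embeddings. Its second moment has one term from the ground truth and one from the initialization. For uncorrelated unit-variance embeddings the two terms are equal, which gives the factor 2 in (1). For correlated embeddings, the correct value is (2).

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2017, pp. 1273–1282.

[2] A. Shamsian, A. Navon, E. Fetaya, and G. Chechik, "Personalized federated learning using hypernetworks," in *Proc. Int. Conf. Mach. Learn.*, 2021, pp. 9489–9502.

[3] W. Lin, H. Lan, H. He, and B. Li, "Graph-relational federated learning: Enhanced personalization and robustness," *IEEE Trans. Dependable Secure Comput.*, vol. 22, no. 5, 2025, doi: 10.1109/TDSC.2025.3574329.

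[4] B. Nguyen, L. Sani, X. Qiu, P. Liò, and N. D. Lane, "Sheaf hypernetworks for personalized federated learning," 2024, *arXiv:2405.20882*.

[5] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro, "Characterizing implicit bias in terms of optimization geometry," in *Proc. Int. Conf. Mach. Learn.*, 2018, *arXiv:1802.08246*.

[6] R. DeVore, B. Hanin, and G. Petrova, "Neural network approximation," *Acta Numerica*, vol. 30, 2021, *arXiv:2012.14501*.

[7] G. Shachaf, A. Brutzkus, and A. Globerson, "A theoretical analysis of fine-tuning with linear teachers," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[8] I. Kuzborskij, C. Szepesvári, O. Rivasplata, A. Rannen-Triki, and R. Pascanu, "On the role of optimization in double descent: A least squares study," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021, *arXiv:2107.12685*.
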